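# Overtraining in ENNS: A Sharp Limit for Stage-wise Selection with Infinitely Wide Networks, and the Critical Vote $(1-1/e)^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural pursuit (DNP) adds variables to a neural network one at a time. The ENNS algorithm of Yang and Maiti filters its choices by a bootstrap vote. The theory for these methods relies on the network not overfitting, and we determine how far that requirement can be relaxed.

We consider Gaussian linear models with a fixed number of true variables and $p\ge n$ independent predictors. The networks are infinitely wide ReLU networks in the kernel regime, restarted at each step and used without dropout. With $d$ true variables in the model and training time $T$, the next step has effective sample size $\max\{1,\min(n,n^{d+2}/T^d)\}$. We prove matching conditions for its success and failure.

Now take fixed coefficients of distinct sizes, $\log p=n^{o(1)}$, and $T=n^{1+\tau}$ with $2/\tau$ not an integer. Suppose there are more than $\lceil2/\tau\rceil$ true variables. Then DNP finds only $\lceil2/\tau\rceil$ of them in any bounded number of steps. ENNS, with the correct model size and a growing ensemble, is selection consistent if and only if its vote threshold is at least $(1-1/e)^2\approx0.3996$. This exceeds the value $0.3$ used in the original experiments.

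## 1 Introduction

When predictors outnumber observations, a neural network is often fitted on a small selected set of inputs. DNP [9] builds this set stage by stage. It trains a network on the current variables and adds the candidate whose input weights have the largest gradient.

Yang and Maiti [18] observed that the later choices of DNP are less reliable than the early ones. Their ensemble neural network selection (ENNS) algorithm runs DNP on bootstrap samples and keeps the variables chosen in at least a proportion $p_s$ of the runs. The rationale is that different samples should make different mistakes. Their Theorems 4.1 and 4.2 assert vanishing false selections and selection consistency, with no restriction on $p_s$.

Those proofs replace the training residual by the noise plus the omitted signal, up to an error $K_n^2\sqrt{\log(nK_n)/n}$, where $K_n$ bounds the norm of the weights. (This quantity is printed as tending to infinity, but it is used as a vanishing error.) The approximation fails once the network fits the noise. That possibility is real, since the illustrative architecture in [18] has over two thousand parameters on five inputs.

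In this paper, we find what survives of the two guarantees under overfitting. We keep the independent Gaussian linear model used in the proofs of [18], with a fixed number $s$ of true variables. We take infinitely wide ReLU networks of any fixed depth, restarted at each step and used without dropout. There are three results.

1. **Selection outlasts overfitting, up to a sharp limit.** A network on $d\ge1$ true variables fits the noise once its training time satisfies $T\gg n^{1+1/d}$. For fixed coefficients and $\log p=o(n)$, its next choice is still correct if $T\ll n(n^2/\log p)^{1/d}$. The choice is wrong if $T\gg n(n^2/\log p)^{1/d}$.

2. **Past that limit, different bootstrap samples make the same mistake.** Let the coefficients be fixed and of distinct sizes, let $\log p=n^{o(1)}$, and let $T=n^{1+\tau}$ with $2/\tau$ not an integer and $\lceil2/\tau\rceil<s$. For target size $s$ and a growing ensemble, we find the limiting probability that ENNS recovers the true set. It equals one exactly when $p_s\ge(1-1/e)^2$.

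3. **The training path matters.** With a ridge penalty of any size, even a vanishing one, DNP is consistent for fixed coefficients and polynomial $p$.

The failure has a simple cause. An overtrained network leaves almost all of its residual on two nearly coincident observations, and DNP then picks the column in which these two differ most. A bootstrap sample contains both observations with probability about $(1-1/e)^2$.

Section 2 reviews related work and Section 3 defines the procedures. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. Assumptions, propositions and proofs are in the supplementary material.

## 2 Related works

### 2.1 Variable selection with neural networks

Selection consistency for penalized networks is proved in [4, 17], using an accurate fit of the regression function. Linearized training is used to estimate variable importance in [5, 15]. For linear sequential procedures, Su [16] locates the first false variable when the number of signals grows. In our setting that number is fixed, and the failure comes from training alone. We know of no earlier boundary for stage-wise selection with an overfitted network.

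### 2.2 Voting over resamples

Meinshausen and Bühlmann [10] control false selections for half-samples and thresholds above $1/2$. Shah and Samworth [13] refine this and reach lower thresholds under shape assumptions on the vote distribution. These results give sufficient conditions. We derive the limit law of the largest false vote for a specific algorithm, which gives a necessary and sufficient threshold.

### 2.3 Wide networks and interpolation

The kernel limit of network training comes from [7]; see [1] for ReLU networks. Interpolation with such kernels is inconsistent for prediction in fixed dimension [6, 12]. Theorem 4.3 shows that it can still be consistent for selection.

Our tools follow established ideas. Small eigenvalues are related to the separation of the points in [2] and, for the tangent kernel, in [8]. Power series for this kernel are studied in [11]. The effective rank that we use appears in [3], the Poisson limit for close pairs is from [14], and differencing neighboring observations is a classical device [19]. The spectral estimates that we need are auxiliary, and we prove them for completeness.

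## 3 Methodology: stage-wise selection with a wide network

We observe $y=X\beta+\sigma\varepsilon$, where $X\in\mathbb R^{n\times p}$ and $\varepsilon\in\mathbb R^n$ have independent standard normal entries. The support of $\beta$ is $\mathcal S_0=\{1,\dots,s\}$. Variables outside $\mathcal S_0$ are called *false*.

### 3.1 The DNP algorithm

Let $\mathcal S$ be the current set and $d=|\mathcal S|$. Let $z_i\in\mathbb R^d$ be the $i$th row of $X_{\mathcal S}$. The network receives the input $(1,z_i)$, has $L\ge1$ hidden ReLU layers without further intercepts, and starts each step with zero output. Put $a_i=\|(1,z_i)\|$, and let $\theta_{ik}$ be the angle between $(1,z_i)$ and $(1,z_k)$. Define

$$\kappa_0(u)=\tfrac12+\tfrac1\pi\arcsin u,\qquad \kappa_1(u)=u\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2}.$$

With $u_0=u$ and $u_l=\kappa_1(u_{l-1})$, set

$$\kappa(u)=\sum_{l=0}^{L}u_l\prod_{l'=l}^{L-1}\kappa_0(u_{l'}),\qquad \chi(u)=\prod_{l=0}^{L-1}\kappa_0(u_l).$$

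At infinite width [1, 7], the tangent kernel matrix is $K_{ik}=a_ia_k\kappa(\cos\theta_{ik})$. Gradient flow for time $T$ on half the mean squared error leaves the residual

$$r=e^{-tK}y,\qquad t=T/n. \tag{1}$$

The gradient norm for the zero input weights of a candidate $j$ is $Q_j/n$, where

$$Q_j^2=\sum_{i,k}r_ir_k\,x_{ij}x_{kj}\,\chi(\cos\theta_{ik}). \tag{2}$$

DNP starts from $\mathcal S=\emptyset$ and repeatedly adds the maximizer of $Q_j$ over $j\notin\mathcal S$. We take (1) and (2) as the definition of the procedure. As in the proofs of [18], the score is not averaged over dropouts.

### 3.2 The ENNS algorithm

A *bag* is a bootstrap sample of size $n$, described by its multiplicities $m_1,\dots,m_n$. Restrict to the rows with $m_i>0$ and put $M=\operatorname{diag}(m_i)$. Training on the bag gives the score (2) with

$$r=M^{1/2}e^{-t\tilde K}M^{1/2}y,\qquad \tilde K=M^{1/2}KM^{1/2}. \tag{3}$$

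Following Algorithm 1 of [18], ENNS builds a set $\hat{\mathcal S}$ of target size $s_0$ in rounds. In each round it deletes the columns already in $\hat{\mathcal S}$ and runs $s_0-|\hat{\mathcal S}|$ steps of DNP on each of $B$ independent bags. It admits the variables chosen in at least a proportion $p_s$ of the bags. If there are too many, it admits those with the most votes.

### 3.3 Selection with regularization

Alternatively, add to the residual sum of squares $\alpha$ times the squared distance of the weights from their initial values, and train to convergence. Then

$$r=\alpha(K+\alpha I)^{-1}y. \tag{4}$$

Only the direction of $r$ matters. We therefore define the *ridgeless* rule $\alpha=0$ by the limiting direction as $\alpha\downarrow0$.

## 4 Theoretical guarantee and its limits

Throughout, $s$, $L$ and $\sigma>0$ are fixed, $\|\beta\|$ is bounded, and $p\ge n\to\infty$. Together with the Gaussian model, these are Assumptions 1 and 2 of Appendix A. "With high probability" (w.h.p.) means with probability tending to one. All proofs are in Appendix B.

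The first theorem decides whether a single step makes a false selection. Define

$$N_d=\max\Big\{1,\ \min\Big(n,\ \frac{n^{d+2}}{T^d}\Big)\Big\}.$$

**Theorem 4.1.** *Under Assumptions 1 and 2, fix $\mathcal S\subsetneq\mathcal S_0$ with $|\mathcal S|=d$, and let $\gamma_n=\max_{j\notin\mathcal S}|\beta_j|$. Train by (1) for any time $T=T_n>0$.*

*(a) If $\gamma_n^2N_d/\log p\to\infty$, the next variable is true w.h.p.*

*(b) If $\gamma_n^2N_d/\log p\to0$, the next variable is false w.h.p.*

*(c) The training error satisfies $\|r\|^2/n=O_P(N_d/n)$.*

*In particular, let $\beta_1,\dots,\beta_s$ be fixed, $s\ge2$ and $\log p=o(n)$, and put $T_*=n(n^2/\log p)^{1/(s-1)}$. The probability that $s$ steps of DNP return $\mathcal S_0$ tends to one if $T/T_*\to0$, and to zero if $T/T_*\to\infty$.*

Parts (a) and (c) show that selection can succeed when the training error vanishes. Part (b) shows that the range in (a) is sharp in order. For $T>n$, the quantity $N_d$ is nonincreasing in $d$, so the later steps fail first.

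We next ask whether the ensemble repairs the failure. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Independently, let $H_1,H_2,\dots$ be independent copies of the harmonic mean of two independent Poisson(1) variables, set to $\infty$ if either variable is zero. Define

$$V_d=\mathbb P\Big(\Gamma_1^{1/d}H_1<\Gamma_l^{1/d}H_l\ \text{ for all }l\ge2\ \Big|\ \Gamma\Big),\qquad F_d(x)=\mathbb P(V_d\le x).$$

**Theorem 4.2.** *Under Assumptions 1 and 2, let $|\beta_1|>\dots>|\beta_s|>0$ be fixed and $\log p=n^{o(1)}$. Let $T=n^{1+\tau}$, where $\tau>0$ is fixed, $2/\tau$ is not an integer, and $d_*=\lceil2/\tau\rceil<s$.*

*(a) In any fixed number of steps greater than $d_*$, DNP w.h.p. selects $1,\dots,d_*$ and then only false variables.*

*(b) Run ENNS with $s_0=s$, $B\to\infty$ and fixed $p_s\in(0,1)$. The largest vote proportion of a false variable in the first round converges in law to $V_{d_*}$. If $F_{d_*}$ is continuous at $p_s$, then*

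$$\mathbb P(\hat{\mathcal S}=\mathcal S_0)\longrightarrow F_{d_*}(p_s)^{\lceil s/d_*\rceil-1}. \tag{5}$$

*For every $p_s$, the right side bounds the upper limit of the left side.*

*(c) In the setting of (b), $\mathbb P(\hat{\mathcal S}=\mathcal S_0)\to1$ if and only if*

$$p_s\ge p_*:=(1-1/e)^2.$$

*The probability tends to zero if $p_s\le e^{-2}$. Moreover, $F_1(0.3)<0.45$.*

Thus ENNS is consistent for $p_s\ge p_*$ in a regime where DNP fails with probability tending to one. For $p_s<p_*$, the guarantees of [18] cannot be extended to overtrained networks, whatever the fixed signal strength and however many bags are used.

The last theorem concerns regularized training. Put $N_0^\circ=n$, $N_1^\circ=\log^2n$, $N_2^\circ=n/\log n$, and $N_d^\circ=n$ for $d\ge3$.

**Theorem 4.3.** *In the setting of Theorem 4.1, replace (1) by (4).*

*(a) For any sequence $\alpha_n\ge0$, the next variable is true w.h.p. if $\gamma_n^2N_d^\circ/\log p\to\infty$.*

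*(b) For $\alpha=0$, the next variable is false w.h.p. if $\gamma_n^2N_d^\circ/\log p\to0$.*

*In particular, for fixed coefficients, $s$ steps of DNP return $\mathcal S_0$ w.h.p. for any penalty sequence if $\log p=o(\log^2n)$. If $s\ge2$ and $\log p/\log^2n\to\infty$, the ridgeless rule fails w.h.p.*

For $d\ge1$, the limits $\alpha\downarrow0$ and $T\to\infty$ give the same interpolating function. They differ in the direction along which the residual vanishes, and that direction determines the selected variable.

## 5 Examples

Both examples are consequences of the theorems, not simulations. Take $p=n^2$ and fixed coefficients of distinct sizes.

### 5.1 Stage-wise loss of information

Let $s=6$. The table gives the effective sample size when $d$ true variables are in the model.

| Training | $d=0$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|---|
| Gradient flow, $T=n^{1.45}$ | $n$ | $n$ | $n$ | $n^{0.65}$ | $n^{0.2}$ | $1$ |
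| Ridgeless | $n$ | $\log^2n$ | $n/\log n$ | $n$ | $n$ | $n$ |

Under gradient flow, the training error vanishes from $d=3$ on. W.h.p. the first five choices are correct and the sixth is false. The ridgeless rule finds all six variables w.h.p.

### 5.2 The vote threshold

Let $s=s_0=5$, $T=n^4$ and $B\to\infty$, so that $d_*=1$. DNP finds only one true variable w.h.p. With $p_s=0.3$, the threshold in Section 5.3 of [18], ENNS succeeds with probability at most $0.45^4+o(1)$, which is eventually below $0.05$. With $p_s=0.4$, it succeeds w.h.p.

## 6 Conclusion

For infinitely wide ReLU networks in a sparse Gaussian linear model, we found the order of the training time at which stage-wise selection breaks down. Under the conditions of Theorem 4.2, the bootstrap vote repairs the breakdown exactly when its threshold is at least $(1-1/e)^2$. We have not treated feature learning at finite width, warm starts, dropout, cross-entropy loss or growing $s$.

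---

# Supplementary material

## A Assumptions and propositions

### A.1 Assumptions

**Assumption 1 (Design).** $y=X\beta+\sigma\varepsilon$, all entries of $X$ and $\varepsilon$ are independent standard normal, $\sigma>0$ is fixed, and $p\ge n$.

**Assumption 2 (Sparsity and network).** The support $\{1,\dots,s\}$ is fixed and $\|\beta\|$ is bounded. The scores are those of Section 3, with fixed depth $L$.

**Assumption 3 (Overtraining).** The coefficients are fixed, with $|\beta_1|>\dots>|\beta_s|>0$. Also $\log p=n^{o(1)}$ and $T=n^{1+\tau}$, where $\tau>0$ is fixed, $2/\tau$ is not an integer, and $d_*=\lceil2/\tau\rceil<s$.

### A.2 Propositions

Assumptions 1 and 2 are always in force. Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $U_n\asymp_Pu_n$ if both $U_n/u_n$ and $u_n/U_n$ are $O_P(1)$. Probability over the bags, given the data, is denoted $\mathbb P^*$.

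Choose unit vectors $\phi_i$ with $\langle\phi_i,\phi_k\rangle=\chi(\cos\theta_{ik})$, and put $\Phi(v)=\sum_iv_i\phi_i$. Then $Q_j=\|\Phi(r\circ x_j)\|$, where $x_j$ is column $j$ and $\circ$ is the entrywise product.

The first proposition reduces a step to the effective rank $N(R)=(\operatorname{tr}R)^2/\|R\|_F^2$.

**Proposition A.1.** *Fix $\mathcal S\subsetneq\mathcal S_0$. Let $r=Ry$, where $R\ne0$ is positive semidefinite and depends only on $X_{\mathcal S}$ and the bag. Put*

$$f=X_{\mathcal S}\beta_{\mathcal S},\qquad \mu=\Big\|\sum_iR_{ii}\phi_i\Big\|,\qquad \nu=\|R\|_F+\|Rf\|.$$

*(i) We have $2^{-L/2}\operatorname{tr}R\le\mu\le\operatorname{tr}R$, and*

$$Q_j=|\beta_j|\mu+O_P(\nu)\quad(j\in\mathcal S_0\setminus\mathcal S),\qquad \max_{j>s}Q_j=O_P(\nu\sqrt{\log p}).$$

*(ii) Let $R=g(K)$ with $g\ge0$ nonincreasing. Then $\|r\|\asymp_P\|R\|_F$. The next variable is true w.h.p. if $\gamma_n^2N(R)/\log p\to\infty$ in probability. It is false w.h.p. if this ratio tends to zero in probability.*

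**Proposition A.2.** *Let $\mathcal S$ be fixed with $d\ge1$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $K$. For some $c_0\in(0,1)$,*

$$\max_{k\le n}\frac{(k/n^2)^{1/d}}{\lambda_k}=O_P(1),\qquad \max_{k\le c_0n}\frac{\lambda_k}{(k/n^2)^{1/d}}=O_P(1).$$

For a pair of rows $P=\{i,k\}$, put $q_P=a_ia_k\sin\theta_{ik}$. Let $H_P$ be the harmonic mean of $m_i$ and $m_k$, or $\infty$ if either is zero. The *leading pair* is the pair that minimizes $q_PH_P$. Except in Propositions A.3(ii) and A.5(ii), a bag may also be the original sample, with $m_i\equiv1$.

**Proposition A.3.** *Let $z_1,\dots,z_n$ be independent $N(0,I_d)$ points, $d\ge1$, independent of the bag.*

*(i) The two smallest values of $n^{2/d}q_PH_P$ converge jointly in law. The limits are almost surely positive, finite and distinct.*

*(ii) $\max_P\mathbb P^*(P\text{ is leading})$ converges in law to $V_d$.*

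In dimension $d$, call a pair *near* if $\sin\theta_{ik}\le\rho_1:=n^{-7/(4d)}$. Call a row *isolated* if it belongs to no near pair.

**Proposition A.4.** *Under Assumption 3, fix $d\ge d_*$. Let $\mathcal S$ be a possibly data-dependent set of $d$ columns, with points $z_i$. Suppose that $\bar z_1,\dots,\bar z_n$ are independent $N(0,I_d)$ points, independent of the bag. Suppose also that w.h.p. every row with $z_i\ne\bar z_i$ is isolated in both samples. Let $\{i,k\}$ be the leading pair of the sample $\bar z$. Then, for some random $\Lambda>0$, w.h.p.*

$$\max_{j\notin\mathcal S}\Big|\Lambda Q_j-|x_{ij}-x_{kj}|\Big|\le n^{-c}.$$

**Proposition A.5.** *Under Assumption 3, start DNP from $\mathcal D=\{1,\dots,d_*\}$ and run a fixed number of further steps on a bag.*

*(i) W.h.p. all further choices are false. W.h.p. the first of them maximizes $|x_{ij}-x_{kj}|$ over $j\notin\mathcal D$, where $\{i,k\}$ is the leading pair for $\mathcal D$.*

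*(ii) For two independent bootstrap bags, w.h.p. either their leading pairs for $\mathcal D$ coincide, or their sets of further choices are disjoint.*

## B Proof

### Preliminary facts

The series for $\arcsin$ and the identity $\kappa_1'=\kappa_0$ show that $\kappa$ and $\chi$ have nonnegative power series coefficients. Write $\kappa(u)=\sum_kb_ku^k$. These coefficients dominate those of $2^{1-L}u\kappa_0(u)$, so

$$b_1>0,\qquad \sum_{k\ge h}b_k\ge ch^{-1/2}\quad(h\ge1). \tag{6}$$

We have $\kappa_0(\cos\theta)=1-\theta/\pi$ and $\kappa_1(\cos\theta)=\cos\theta+O(\theta^3)$. Hence, with $b=L(L+1)/(2\pi)$,

$$\psi(\theta):=\kappa(1)-\kappa(\cos\theta)=b\theta+O(\theta^2),\qquad 1-\chi(\cos\theta)=O(\theta). \tag{7}$$

Every entrywise power of the matrix $(\cos\theta_{ik})$ is positive semidefinite, and $\chi(0)\ge2^{-L}$. Therefore

$$\|\Phi(v)\|\ge2^{-L/2}\Big|\sum_iv_i\Big|,\qquad ff^T\preceq CK. \tag{8}$$

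The second bound uses $K\succeq b_1X_{\mathcal S}X_{\mathcal S}^T$.

For fixed $v$ and $\xi\sim N(0,I_n)$, the function $\xi\mapsto\|\Phi(v\circ\xi)\|$ is $\|v\|$-Lipschitz and has second moment $\|v\|^2$. Gaussian concentration gives

$$\mathbb P\big(\|\Phi(v\circ\xi)\|>(1+x)\|v\|\big)\le e^{-x^2/2}. \tag{9}$$

Finally, let $z'\sim N(0,I_d)$. The direction of $(1,z')$ has spherical density proportional to $e^{-\|z'\|^2/2}(1+\|z'\|^2)^{(d+1)/2}$, which is bounded. Thus

$$\sup_z\mathbb P\big(\sin\theta(z,z')\le\delta\big)\le C\delta^d. \tag{10}$$

### Proof of Proposition A.1

(i) The bounds on $\mu$ follow from (8) and the triangle inequality. Condition on $X_{\mathcal S}$ and the bag, and put $u=y-f$. The entries of $u$ are independent centered normal variables, with a common variance in $[\sigma^2,C]$. For a true candidate $j$,

$$\Phi(r\circ x_j)=\sum_iR_{ii}u_ix_{ij}\phi_i+\sum_{i\ne k}R_{ik}u_kx_{ij}\phi_i+\Phi(Rf\circ x_j).$$

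The first sum has mean $\beta_j\sum_iR_{ii}\phi_i$ and total variance at most $C\sum_iR_{ii}^2$. In the second sum, terms from different unordered pairs are centered and uncorrelated, so its second moment is at most $C\|R\|_F^2$. The last term has second moment $\|Rf\|^2$. This gives the expansion of $Q_j$.

The false columns are independent of $r$, and $\|r\|=O_P(\nu)$. So (9) and a union bound give the estimate for their maximum.

(ii) We first show that $\|Rf\|=O_P(\|R\|_F)$. Let $h=\lceil n/2\rceil$, and let $\Pi$ project onto the eigenvectors of the $h$ smallest eigenvalues of $K$. By (8),

$$\|\Pi f\|^2\le C\lambda_h\le 2C\operatorname{tr}K/n=O_P(1).$$

On the complement, $R$ has norm at most $g(\lambda_h)\le\|R\|_F/\sqrt h$, while $\|f\|=O_P(\sqrt n)$. Hence $\nu=O_P(\|R\|_F)$.

Diagonalizing $R$ gives $\mathbb Ee^{-x\|r\|^2}\le(1+2x\sigma^2\|R\|_F^2)^{-1/2}$ for $x>0$, conditionally on $X_{\mathcal S}$. Taking $x=(\epsilon\|R\|_F)^{-2}$ shows that $\mathbb P(\|r\|\le\epsilon\|R\|_F)\le C\epsilon$. So $\|r\|\asymp_P\|R\|_F$.

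For false $j$, the variables $r^Tx_j/\|r\|$ are conditionally independent standard normal. By (8) and part (i),

$$\max_{j>s}Q_j\asymp_P\|R\|_F\sqrt{\log p}.$$

The largest true score is $\gamma_n\mu+O_P(\|R\|_F)$. Comparing the two proves both conclusions. ∎

### Proof of Proposition A.2

*Lower bound.* Consider points whose pairwise values of $\sin\theta$ exceed $\delta$. By a volume bound on the sphere, at most $C(l+1)^d$ of them satisfy $\sin\theta\le(l+1)\delta$ with a given one. For $h\ge C_1\delta^{-2}$, the off-diagonal absolute row sums of $(\cos^h\theta_{ik})$ are therefore at most

$$\sum_{l\ge1}C(l+1)^de^{-C_1l^2/2}\le\tfrac12,$$

provided $C_1$ is large. By (6) and $a_i\ge1$, the kernel matrix of these points has smallest eigenvalue at least $c\delta$.

Let $U$ count the rows that have $\sin\theta\le\delta$ with some earlier row. Deleting them and applying Cauchy interlacing gives $\lambda_k\ge c\delta$ whenever $U<k$. By (10), each row is counted with conditional probability at most $Cn\delta^d$. With $\delta=\epsilon(k/n^2)^{1/d}$,

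$$\mathbb P(U\ge k)\le(Cn^2\delta^d)^k/k!\le(Ce\epsilon^d)^k.$$

The sum over $k\ge1$ tends to zero with $\epsilon$.

*Upper bound.* Divide $[0,1]^d$ into $J=2^{ld}$ equal cubes, where $n\le J\le\epsilon n^2$. The expected number of cubes containing at least two points is at least $cn^2/J$. Multinomial counts are negatively associated, so the variance of this number is at most its mean. Apply Chebyshev's inequality and sum over $l$. With probability at least $1-C\epsilon$, every such $l$ has at least $cn^22^{-ld}$ disjoint pairs in $[0,1]^d$ at distance at most $\sqrt d\,2^{-l}$.

For each of these pairs, the vector $v=(e_i-e_k)/\sqrt2$ satisfies

$$v^TKv=\tfrac12\kappa(1)(a_i-a_k)^2+a_ia_k\psi(\theta_{ik})\le C2^{-l}.$$

These vectors are orthonormal. So at least half of the eigenvalues of the compression of $K$ to their span are at most $2C2^{-l}$. By interlacing, $\lambda_k\le C2^{-l}$ for $k\le cn^22^{-ld}$. For each $k\le c_0n$, take the largest admissible $l$. This gives the claim, with a constant depending on $\epsilon$. ∎

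### Proof of Proposition A.3

For two points $z$ and $z+v$,

$$q^2=(1+\|z\|^2)\|v\|^2-(z^Tv)^2\ge\|v\|^2. \tag{11}$$

Thus $\{v:q\le\delta\}$ is an ellipsoid of volume proportional to $\delta^d(1+\|z\|^2)^{-(d-1)/2}$. By dominated convergence, $\mathbb P(q_{\{1,2\}}\le\delta)\sim2\omega\delta^d$ as $\delta\to0$, for some $\omega>0$. Also $\mathbb P(q_{\{1,2\}}\le\delta,\ q_{\{1,3\}}\le\delta)\le C\delta^{2d}$.

We use the following theorem of Silverman and Brown [14]. Let $g_n$ be symmetric indicator functions with $\binom n2\mathbb Eg_n(z_1,z_2)\to\lambda$ and $n^3\mathbb Eg_n(z_1,z_2)g_n(z_1,z_3)\to0$. Then $\sum_{i<k}g_n(z_i,z_k)$ converges in law to Poisson$(\lambda)$.

Apply this to the event that $\omega n^2q_P^d$ lies in a given finite union of bounded intervals. Convergence of the means and void probabilities shows that the ordered values $\omega n^2q_P^d$ converge to $\Gamma_1,\Gamma_2,\dots$ in finite-dimensional distributions.

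For fixed $l$, the first $l$ pairs are disjoint w.h.p. Their multiplicities converge in total variation to independent Poisson(1) variables. So their marks $H_P$ converge to $H_1,\dots,H_l$.

All marks are at least one, so a pair with mark one beats every later pair. A limiting mark equals one with probability $e^{-2}$. Consequently, the two smallest values of $q_PH_P$ occur among the first $l$ pairs, except on an event whose limiting probability vanishes as $l\to\infty$. Ties between finite limiting values have probability zero, because the marks are discrete and independent of $\Gamma$. This proves (i). The case $m_i\equiv1$ is immediate.

The same truncation and the continuous mapping theorem show that $\max_P\mathbb P^*(P\text{ is leading})$ converges in law to

$$\max_l\mathbb P\big(l\text{ minimizes }\Gamma_l^{1/d}H_l\ \big|\ \Gamma\big).$$

If $l$ is the minimizer, exchanging $H_1$ and $H_l$ makes $1$ the minimizer. So the maximum is attained at $l=1$, which proves (ii). ∎

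### Proof of Proposition A.4

Put $\eta=1/(10d^2)$ and $\rho_2=n^{-2/d+\eta}$. Call a pair *tight* if $\sin\theta\le\rho_2$. By (10) and Markov's inequality, the sample $\bar z$ has the following properties w.h.p.:

- Its near pairs are disjoint, since $n^3\rho_1^{2d}\to0$.
- It has at most $n^{d\eta}\log n$ tight pairs.
- No pair has $\sin\theta\le n^{-3}$.

By hypothesis, the sample $z$ w.h.p. has the same near pairs, located at the same points. A pair that is not near has $q_PH_P>\rho_1$. By Proposition A.3(i), the two samples therefore share their two smallest values of $q_PH_P$, and their leading pair, w.h.p.

We may also assume that all $m_i\le\log n$ and all $|x_{ij}|\le2\sqrt{\log(np)}$. Then $a_i\le n^{o(1)}$. The direction of $(1,z_i)$ has first coordinate $1/a_i$, so a near pair has $\theta$ close to $0$ and not to $\pi$. From now on, all matrices are restricted to the rows in the bag.

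**Step 1: the inverse kernel matrix.** Let $A=(\kappa(\cos\theta_{ik}))$, and put $v_P=(e_i-e_k)/\sqrt2$ for $P=\{i,k\}$. We claim that, in operator norm,

$$A^{-1}=\sum_{P\text{ tight}}\frac{v_Pv_P^T}{\psi(\theta_P)}+O(1/\rho_2). \tag{12}$$

Let $h=\lceil\rho_1^{-2}\log^2n\rceil$. Define $\kappa^+(u)=\sum_{l>h}b_lu^l$ and $\psi^+(\theta)=\kappa^+(1)-\kappa^+(\cos\theta)$. For $l\le h$ we have $1-(1-1/h)^l\ge l/(2h)$. So (7) gives

$$\sum_{l\le h}lb_l\le2h\,[\kappa(1)-\kappa(1-1/h)]\le C\sqrt h.$$

Since $1-\cos^l\theta\le l\theta^2/2$, it follows that

$$0\le\psi(\theta)-\psi^+(\theta)\le C\theta^2\sqrt h. \tag{13}$$

We have $A\succeq A^+:=(\kappa^+(\cos\theta_{ik}))$. For a pair that is not near, the entry of $A^+$ is at most $Ce^{-(\log^2n)/2}$ in absolute value. Set these entries to zero and subtract $n^{-10}I$. The resulting matrix $\bar A$ satisfies $\bar A\preceq A$ and is block diagonal, with blocks of size one or two.

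Each near pair gives an eigenvector $v_P$ of $\bar A$, with eigenvalue $\psi^+(\theta_P)-n^{-10}$. The other eigenvalues are at least $\kappa^+(1)-n^{-10}$. Now $\psi^+$ increases on $[0,\pi/2]$, where it is at most $\kappa^+(1)$, and $\rho_2\sqrt h\to0$. By (7) and (13), every eigenvalue that does not come from a tight pair is at least $c\rho_2$. For a tight pair, the eigenvalue is positive and

$$0\le\frac1{\psi^+(\theta_P)-n^{-10}}-\frac1{\psi(\theta_P)}\le C\sqrt h. \tag{14}$$

So (12) holds with $\bar A^{-1}$ in place of $A^{-1}$.

Put $\Delta=\bar A^{-1}-A^{-1}$, so that $0\preceq\Delta\preceq\bar A^{-1}$. For a tight pair,

$$v_P^TA^{-1}v_P\ge\frac1{v_P^TAv_P}=\frac1{\psi(\theta_P)}.$$

Hence $v_P^T\Delta v_P\le C\sqrt h$ by (14). The norm of a positive semidefinite matrix is at most the sum of the norms of its compressions to a subspace and to the orthogonal complement. Using the span of the tight $v_P$, we get

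$$\|\Delta\|\le Cn^{d\eta}\sqrt h\log n+C/\rho_2.$$

The first term is $n^{1.85/d+o(1)}$, while $1/\rho_2\ge n^{1.9/d}$. This proves (12).

**Step 2: the slowest direction.** Write $\tilde K=WAW$ with $W=\operatorname{diag}(a_i\sqrt{m_i})\succeq I$. By (12), $\tilde K^{-1}$ is within $O(n^{2/d-\eta})$ of a sum of rank-one matrices with orthogonal directions $W^{-1}v_P$. For tight pairs, (11) gives $|a_i-a_k|\le q_P\le n^{o(1)}\rho_2$. So the corresponding eigenvalues are

$$\frac{\|W^{-1}v_P\|^2}{\psi(\theta_P)}=\frac{1+o(1)}{b\,q_PH_P}.$$

By Proposition A.3(i), the two largest of these, and their difference, are $\asymp_Pn^{2/d}$. By Weyl's inequality, the two smallest eigenvalues of $\tilde K$ satisfy

$$\tilde\lambda_2-\tilde\lambda_1\asymp_Pn^{-2/d}. \tag{15}$$

Let $w$ be a unit eigenvector for $\tilde\lambda_1$, and let $P=\{i,k\}$ be the leading pair. By the Davis–Kahan theorem, $w$ is within $O_P(n^{-\eta})$ of $\pm W^{-1}v_P/\|W^{-1}v_P\|$. Moreover, $M^{1/2}W^{-1}v_P$ is proportional to $e_i/a_i-e_k/a_k$.

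Write the projection of $e_i-e_k$ onto the line through $M^{1/2}w$ as $e_i-e_k+\zeta$. The preceding bounds give $\|\zeta\|\le n^{-\eta/2}$ w.h.p.

**Step 3: the scores.** For each deterministic set $\mathcal S$, the vectors $w$ and $\zeta$ depend only on $X_{\mathcal S}$ and the bag. Given $X$ and the bag, $w^TM^{1/2}y$ is normal with variance at least $\sigma^2$. By (9) and a union bound, the following hold w.h.p. simultaneously for all sets $\mathcal S$ of size $d$ and all $j\notin\mathcal S$:

$$\|\Phi(\zeta\circ x_j)\|\le C\|\zeta\|\sqrt{\log p},\qquad |w^TM^{1/2}y|\ge p^{-d-1}.$$

In particular, they hold for our data-dependent set.

Since $t=n^\tau$ and $\tau>2/d$, (15) gives $t(\tilde\lambda_2-\tilde\lambda_1)\ge n^c$ w.h.p. Also $p^{-d-1}=e^{-n^{o(1)}}$ and $\|y\|=O_P(\sqrt n)$. Expanding (3) in eigenvectors shows that w.h.p. a nonzero multiple of $r$ equals

$$e_i-e_k+\zeta+O(e^{-n^{c/2}}).$$

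Finally, $\|\phi_i-\phi_k\|^2\le C\rho_2$ by (7). Substituting into $Q_j=\|\Phi(r\circ x_j)\|$ and using $\log p=n^{o(1)}$ proves the proposition. ∎

### Proof of Proposition A.5

The selected columns depend on the data, so Proposition A.3 does not apply to them directly. We reveal $X$ gradually and show that this dependence affects only boundedly many rows.

**An auxiliary process.** Begin by revealing both bags and the columns $\mathcal D$. Let $P'$ be the leading pair of the second bag for $\mathcal D$. W.h.p. it is equal to, or disjoint from, the leading pair of the first bag.

A *move* starts from a pair $\{i,k\}$ of unrevealed rows, determined by the history. It has three parts.

1. Reveal rows $i$ and $k$.
2. Among the unrevealed columns, let $J$ maximize $|x_{iJ}-x_{kJ}|$.
3. Reveal column $J$. Form its *ideal version* by replacing its entries in all revealed rows by new independent standard normal variables.

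The first move uses the leading pair of the first bag for $\mathcal D$. Each later move uses that bag's leading pair for $\mathcal D$ together with its ideal columns so far. After the required number of moves, do the same for the second bag, starting again from $\mathcal D$ and $P'$. If a prescribed pair contains a revealed row, use any unrevealed pair instead, so that the process is always defined.

Given the history, the entries outside the revealed rows and columns are independent standard normal. This has two consequences.

**(E1)** Each ideal column is $N(0,I_n)$ and independent of the history before part 3. Hence the ideal columns, the columns in $\mathcal D$ and the bags are mutually independent.

**(E2)** Given the history before a move, $J$ is uniform on the unrevealed columns, so it is false w.h.p. The winning difference tends to infinity in probability. Its lead over the runner-up is $\asymp_P(\log p)^{-1/2}$, by the extreme value limit for normal samples. The sum $x_{iJ}+x_{kJ}$ is $N(0,2)$ and independent of that history and of all the differences.

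**Isolation.** Consider a bag's current set just after a move. It has $d\ge2$ columns, the last of which is $J$. Its actual and ideal points differ only in revealed rows. We show that these rows are isolated in both samples w.h.p.

By (11) and the bound $a_i\le n^{o(1)}$, near points are w.h.p. within a deterministic Euclidean distance $\delta=\rho_1n^{o(1)}$. In the first $d-1$ ideal coordinates, w.h.p. every ball of radius $\delta$ contains at most $\log^2n+Cn\delta^{d-1}$ points. This follows from (E1), Chernoff's bound and a union bound over a grid.

The last ideal coordinate is new. So, for a point determined before part 3, the conditional probability that some ideal point lies within $\delta$ of it is at most

$$C\delta(\log^2n+n\delta^{d-1})\to0.$$

This separates the actual revealed rows from all unrevealed rows. The same bound, after conditioning on a row's own last coordinate, shows that any bounded set of previously specified rows is isolated in the ideal sample. This applies to the revealed rows and to the rows of $P'$.

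It remains to separate the actual revealed rows from each other. We show that any two of them differ by more than $\delta$ in column $J$ w.h.p.

- For the two new rows, the winning difference tends to infinity.
- For a new row and an old row, use the independent normal sum in (E2).
- For two old rows, use the uniformity of $J$. By Hoeffding's inequality and $p\ge n$, w.h.p. every pair of rows differs by at most $\delta$ in only an $o(1)$ fraction of the columns.

This proves isolation. A leading pair is near w.h.p., so the next prescribed pair avoids the revealed rows and $P'$. Thus w.h.p. no replacement pair is needed for the first bag. None is needed for the second bag either, if the two initial leading pairs differ.

**Agreement with DNP.** By (E1) and isolation, Proposition A.4 applies to every current set. For the set $\mathcal D$, it applies with $\bar z=z$. So the rescaled scores equal $|x_{ij}-x_{kj}|$ up to $n^{-c}$, which is negligible compared with the lead in (E2).

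During the moves of the second bag, the boundedly many columns chosen by the first bag are also candidates. Their entries on the current pair are ideal entries. By (E1), these ideal columns are independent of the pair, so the entries are $O_P(1)$ and these columns do not win.

By induction, w.h.p. the auxiliary choices are the choices of DNP for the first bag, and also for the second bag when the initial leading pairs differ. The auxiliary choices are distinct by construction and false w.h.p. This proves (i) and (ii). ∎

### Proof of Theorem 4.1

Let $R=e^{-tK}$. By Proposition A.1(ii), parts (a) and (b) follow once we show that $N(R)\asymp_PN_d$. If $d=0$, then $K$ has rank one and $n-1\le N(R)\le n$.

Let $d\ge1$ and put $\bar N=n^2/t^d$. By Proposition A.2, there is a random $\xi>0$ with $1/\xi=O_P(1)$ such that

$$\operatorname{tr}R\le\sum_{k\ge1}e^{-\xi(k/\bar N)^{1/d}}=O_P(\bar N).$$

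Also $\operatorname{tr}R\le n$. Hence $\operatorname{tr}R^2\le\operatorname{tr}R=O_P(N_d)$. Together with Proposition A.1(ii), this proves (c); the case $d=0$ follows in the same way from $\operatorname{tr}R\le n$.

Suppose $\bar N\ge1$, and take $k=\lceil c_0N_d/2\rceil$. Then $t\lambda_k=O_P(1)$ and $\operatorname{tr}R^2\ge ke^{-2t\lambda_k}$. So both traces are $\asymp_PN_d$, and hence so is $N(R)$.

Suppose $\bar N<1$. The function $Z(t)=\operatorname{tr}e^{-tK}$ is log-convex, so $N(R)=Z(t)^2/Z(2t)$ is nonincreasing in $t$. Comparing with $t=n^{2/d}$ gives $1\le N(R)=O_P(1)$.

For the last statement, note that $N_d\ge N_{s-1}$ for $d\le s-1$. If $T/T_*\to0$, apply (a) to each of the finitely many proper subsets of $\mathcal S_0$. If $T/T_*\to\infty$, apply (b) to each subset of size $s-1$. ∎

### Proof of Theorem 4.2

**The early steps.** Let $\mathcal S=\{1,\dots,d\}$ with $d<d_*$, so that $d\tau<2$. W.h.p. a bag contains at least $n/2$ distinct rows, and all $m_i\le\log n$. Put

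$$R=M^{1/2}e^{-t\tilde K}M^{1/2},\qquad Z=\operatorname{tr}e^{-t\tilde K}.$$

The ordered eigenvalues of $\tilde K$ are at most $\log n$ times those of $K$ restricted to the bag. So Proposition A.2 gives $Z\ge n^c$ w.h.p.; for $d=0$ this is immediate. Moreover, using (8) for the last bound,

$$\operatorname{tr}R\ge Z,\qquad \|R\|_F\le\sqrt Z\log n,\qquad \|Rf\|^2\le C\log n\,\|\tilde Ke^{-2t\tilde K}\|\le C\log n.$$

Thus $\nu\sqrt{\log p}=o_P(\mu)$ in Proposition A.1(i). It follows that $\max_{j\notin\mathcal S}\big|Q_j/\mu-|\beta_j|\big|\to0$ in probability, so the next choice is $d+1$ w.h.p.

Hence DNP begins with $1,\dots,d_*$, both on the original sample and on a bootstrap bag. Proposition A.5(i) now proves (a).

**The votes in one round.** Let $v_j=\mathbb P^*(j\text{ is chosen})$, and let $\hat v_j$ be the observed vote proportion. Since

$$\mathbb E\sum_j(\hat v_j-v_j)^2\le s/B\to0,$$

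it suffices to study the $v_j$. We have just shown that $v_j\to1$ for $j\le d_*$ and $v_j\to0$ for $d_*<j\le s$, in probability.

Put $\hat V=\max_P\mathbb P^*(P\text{ is leading for }\mathcal D)$. By Proposition A.5(i), all bags with the same leading pair make the same false choice at step $d_*+1$, outside a set of $\mathbb P^*$-probability $o_P(1)$. Hence $\max_{j>s}v_j\ge\hat V-o_P(1)$.

For the reverse inequality, let $v_{jP}=\mathbb P^*(j\text{ is chosen and }P\text{ is leading for }\mathcal D)$, so that $v_{jP}\le\hat V$. Then

$$v_j^2=\sum_Pv_{jP}^2+\sum_{P\ne P'}v_{jP}v_{jP'}\le v_j\hat V+o_P(1),$$

uniformly in $j>s$. Indeed, the last sum is at most the conditional probability that two independent bags have different leading pairs and share a false choice. This is $o_P(1)$ by Proposition A.5(ii). Therefore

$$\max_{j>s}\hat v_j=\hat V+o_P(1). \tag{16}$$

By Proposition A.3(ii), this converges in law to $V_{d_*}$.

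**Successive rounds.** Suppose that the first $a$ rounds admitted exactly $1,\dots,ad_*$. After these columns are deleted, their contribution to $y$ is additional independent Gaussian noise. So the preceding arguments apply to the remaining columns.

If $s-ad_*\le d_*$, the next round admits exactly the remaining true variables w.h.p. Otherwise, w.h.p. the only true variables to reach the threshold are the next $d_*$. There is then room for at least $d_*+1$ variables, so a false variable is admitted exactly when one reaches the threshold.

There are $\lceil s/d_*\rceil-1$ rounds of the second kind. Their variables $\hat V$ are functions of disjoint sets of columns, so they are independent. Now (16) and the portmanteau theorem give (5) and the bound on the upper limit. This proves (b).

**The range of $V_d$.** Index $1$ can win only if $H_1<\infty$, an event of probability $p_*$. Given $\Gamma$, it loses with positive probability on this event, namely when $H_2=1$ and $H_1$ is large.

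Index $1$ always wins when $H_1=1$, an event of probability $e^{-2}$. It also wins with positive probability when $H_1=4/3$, because its finitely many possible competitors may all have infinite marks. Therefore

$$e^{-2}<V_d<p_*\quad\text{almost surely}.$$

On the other hand, $V_d\ge\mathbb P\big(H_1<(\Gamma_2/\Gamma_1)^{1/d}\mid\Gamma\big)$, and $\Gamma_2/\Gamma_1$ is unbounded. So $F_d(x)<1$ for every $x<p_*$. Every $x\ge p_*$ is a continuity point with $F_d(x)=1$, and $F_d(x)=0$ for $x\le e^{-2}$. With (b), this proves the first two claims of (c).

**The bound on $F_1(0.3)$.** Let $H$ and $H'$ be independent marks conditioned to be finite, with distribution function $G$. Given $\Gamma_1=x$ and $H_1=h<\infty$, the expected number of indices that beat index $1$ is $xp_*\mathbb E(h/H'-1)_+$. Since $\mathbb E\Gamma_1=1$ and $H'\ge1$,

$$\mathbb E(p_*-V_1)\le p_*^2\,\mathbb E(H-H')_+=p_*^2\int_1^\infty G(1-G).$$

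We split the integral into three parts.

- The interval $[1,3/2)$ contributes at most $1/8$.
- The interval $[3/2,2)$ contributes at most $0.083$, because $G(3/2)=7/(3(e-1)^2)>0.79$.
- The interval $[2,\infty)$ contributes at most $\mathbb E(H-2)_+$. The event $H>2$ requires both Poisson variables to be at least two. Bounding their harmonic mean by their arithmetic mean gives $\mathbb E(H-2)_+\le(e-2)(3-e)/(e-1)^2<0.069$.

By Markov's inequality, $F_1(0.3)\le0.277\,p_*^2/(p_*-0.3)<0.45$. ∎

### Proof of Theorem 4.3

For $d=0$, the residual matrix has $n-1$ eigenvalues equal to one and a last eigenvalue in $[0,1]$. So its effective rank lies between $n-1$ and $n$.

Let $d\ge1$. Then $K$ is invertible almost surely, by the separation bound in the proof of Proposition A.2. We may therefore take $R=(K+\alpha I)^{-1}$ for all $\alpha\ge0$. Write $Z_l=\operatorname{tr}R^l$. By the Cauchy–Schwarz inequality,

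$$\frac{d}{d\alpha}\log N(R)=2\Big(\frac{Z_3}{Z_2}-\frac{Z_2}{Z_1}\Big)\ge0.$$

So $N(R)\ge N(K^{-1})$. By Proposition A.2,

$$N(K^{-1})\asymp_P\frac{\big(\sum_{k\le n}k^{-1/d}\big)^2}{\sum_{k\le n}k^{-2/d}}\asymp N_d^\circ.$$

Proposition A.1(ii) gives (a) and (b). The last statement follows by applying (a) to every proper subset of $\mathcal S_0$, and (b) to every singleton in $\mathcal S_0$. ∎
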